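\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\ind}{ind}

\begin{document}

\begin{frontmatter}

\title{The smallest periphery that opens a spectral gap at zero in locally tree-like graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The spectral density of Barucca's equitable core-periphery graphs has a gap around zero, created by a periphery at least as large as the core. We determine how small such a periphery can be. Let the core be locally tree-like with bounded degrees, independence ratio $\alpha$ and spectral mass $\mu_0$ at zero. The threshold for the ratio of periphery size to core size is $\delta=1+\mu_0-2\alpha$. Above it, pendant vertices suffice to open a gap. Below it, every locally tree-like extension of finite mean degree has positive spectral density at zero.

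The lower bound comes from a converse to the inertia bound: locally tree-like graphs with mean degree $d$ and density $\rho_0$ at zero satisfy $\delta^3\le\pi^2(d+2)\rho_0^2$, and the constant $\pi^2$ is optimal. For each maximum degree $\Delta\ge14$ we also find the optimal linear bound on $\delta$ in terms of $\rho_0$. A cospectral example shows that these inequalities fail when short cycles are allowed.
\end{abstract}

\end{frontmatter}

\section*{Introduction}

Many networks split into a well-connected core and a periphery with few internal links \cite{BE}, and one would like to know how this shows in the spectrum. Barucca \cite{Bar} solved a model case within the equitable ensemble of Newman and Martin \cite{NM}: a $k$-regular core with $k'\ge1$ pendant vertices at every core vertex. The periphery splits the Kesten--McKay law into two bands, with an atom at zero between them when $k'\ge2$. This is an instance of the creation of gaps by decoration \cite{SA}. Every core vertex is decorated, so the sizes of the periphery and the core satisfy $N_p\ge N_c$.

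Here we find how far the ratio $N_p/N_c$ can be lowered, among locally tree-like graphs, before the gap must close. For a random $k$-regular core the threshold is $1-2\alpha_k$, where $\alpha_k$ is its independence ratio. Barucca's ratio $1$ is therefore asymptotically optimal as $k\to\infty$, whereas for $k=3$ the ratio $0.13$ is enough.

The centre of the spectrum of tree-like graphs has been studied closely. Bordenave, Lelarge and Salez \cite{BLS} computed the atom at zero for Galton--Watson trees, and Salez \cite{Sal} described the atoms of all unimodular trees. Coste and Salez \cite{CS} gave criteria, in terms of the degree distribution, for a Galton--Watson tree to have extended states at zero. Lelarge \cite{Lel} showed that the same cavity recursion finds an optimal half-integral vertex cover. Our main new step is to round the cavity solution to an independent set, with a loss controlled by the spectral density at zero. The result is a sharp quantitative lower bound on that density which needs no branching structure. The matching construction uses the restricted invertibility theorem \cite{BT,SS}.

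Section~\ref{sec:graphs} defines the graphs and their parameters. Section~\ref{sec:cavity} extracts a partition of the vertices from the cavity equations. Section~\ref{sec:main} proves the inequalities, determines the threshold and gives the cospectral example. Section~\ref{sec:con} lists what remains open.

\section{Tree-like core-periphery graphs}\label{sec:graphs}

Let $(G_n)$ be finite simple graphs with $N=|V(G_n)|\to\infty$. We write $\ind(G)$ for the independence number of $G$, and $\ind(X)$ for that of the subgraph induced by a vertex set $X$. The sequence is called \emph{tree-like} if
\begin{itemize}
\item seen from a uniform vertex, $G_n$ converges locally in distribution to a locally finite random rooted tree $(T,o)$;
\item the mean degree converges to some $d<\infty$, and $\ind(G_n)/N$ converges to some $\alpha$.
\end{itemize}
A sequence with bounded degrees and $o(N)$ cycles of each fixed length has a tree-like subsequence. Random regular and sparse Erd\H{o}s--R\'enyi graphs are almost surely tree-like, the convergence of the independence ratio being proved in \cite{BGT}.

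We use the following standard facts; see \cite{AL,Bor} and \cite[Sections 1.2 and 2.3]{CS}. The tree $(T,o)$ satisfies the mass transport principle. Its adjacency operator is almost surely essentially self-adjoint, so each vertex $v$ has a spectral measure $\mu_v$. The empirical eigenvalue distributions of $G_n$ converge in Kolmogorov distance to the symmetric measure $\mu=\mathbb E\mu_o$. Set
\begin{equation}\label{eq:rho}
\mu_0=\mu(\{0\}),\qquad
\rho_0=\liminf_{\eta\downarrow0}\frac1\pi\int_{\lambda\ne0}\frac{\eta}{\lambda^2+\eta^2}\,d\mu(\lambda).
\end{equation}
If $\mu$, with its atom at zero removed, has a continuous density near zero, then $\rho_0$ is the value of that density at zero. A \emph{gap at zero} is a set $0<|\lambda|<\gamma$ free of spectrum. It implies $\rho_0=0$.

Cvetkovi\'c's inertia bound \cite{Cve} states that $\ind(G)$ is at most the number of non-negative eigenvalues. In the limit it gives $\alpha\le(1+\mu_0)/2$. We call
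\begin{equation}
\delta=1+\mu_0-2\alpha\ \ge0
\end{equation}
the \emph{defect} of the sequence.

A \emph{core-periphery extension} of a graph $H$ on $N_c$ vertices is any graph on $N_c+N_p$ vertices that contains $H$ as an induced subgraph. The $N_p$ new vertices may be joined to the core and to each other in any way.

In the extension studied in \cite{Bar}, $H$ is $k$-regular and each of its vertices receives $k'$ pendant neighbours. The spectrum consists of $(k'-1)N_c$ zeros and, for each eigenvalue $\theta$ of $H$, the two roots of $\lambda-k'/\lambda=\theta$. For tree-like cores the limiting law $\mu_{k,k'}$ therefore has
\begin{equation}\label{eq:barucca}
\mu_0=\frac{k'-1}{k'+1},\qquad \rho_0=0 .
\end{equation}

\section{The cavity method near zero}\label{sec:cavity}

Fix $\eta>0$ and a tree whose adjacency operator is essentially self-adjoint. Let
\[
y_v=\int\frac{\eta}{\lambda^2+\eta^2}\,d\mu_v(\lambda)\in(0,1/\eta],
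\]
and let $y_{u\to v}$ be the same quantity at $u$ after deleting the edge $uv$. Up to a factor $i$, these are the node and cavity variances at $z=-i\eta$. The cavity equations \cite[(2.5), (2.12)]{CS} are
\[
y_v^{-1}=\eta+\sum_{u\sim v}y_{u\to v},\qquad y_{v\to u}^{-1}=y_v^{-1}-y_{u\to v}.
\]
The second gives $y_v=y_{v\to u}/(1+y_{u\to v}y_{v\to u})$. Hence $p_{uv}=y_vy_{u\to v}$ is symmetric in $u$ and $v$, lies in $(0,1)$, and satisfies
\begin{equation}\label{eq:cav}
p_{uv}(1-p_{uv})=y_uy_v,\qquad \sum_{u\sim v}p_{uv}=1-\eta y_v<1 .
\end{equation}
These are a form of Aomoto's equations \cite{Aom}, and $p$ is the Bethe fractional matching used in \cite{Lel}. On a finite graph we obtain a solution of \eqref{eq:cav} by computing $y$ and $p$ on the universal cover of each component.

For any edge $vu$, \eqref{eq:cav} gives
\[
y_v\sum_{w\sim v,\,w\ne u}y_w\le\sum_{w\sim v,\,w\ne u}p_{vw}\le1-p_{vu}=\frac{y_vy_u}{p_{vu}},
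\]
and therefore
\begin{equation}\label{eq:compare}
p_{vu}\sum_{w\sim v,\,w\ne u}y_w\le y_u .
\end{equation}

Write $p(v,X)$ for the total weight of the edges from $v$ to a set $X$. The next lemma is an asymptotic Gallai--Edmonds decomposition. Part (ii) is the case $\lambda=0$ of Salez's formula for atoms \cite{Sal}; we include its short proof.

\begin{lemma}\label{lem:dec}
For a tree-like sequence there are numbers $\eta_n>0$ and partitions $V(G_n)=D\cup B\cup C$ such that, with $y$ and $p$ computed at $\eta_n$:
\begin{enumerate}
\item[(i)] every neighbour of a vertex of $D$ lies in $B$;
\item[(ii)] $|D|-|B|=\mu_0N+o(N)$;
\item[(iii)] $\sum_{v\in B}(1-p(v,D))+\sum_{v\in C}(1-p(v,C))=o(N)$;
\item[(iv)] $\sum_{v\in C}y_v\le\pi\rho_0N+o(N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first work on $T$, where $\eta y_v\to\mu_v(\{0\})$ as $\eta\downarrow0$. Let $D$ be the set of vertices with $\mu_v(\{0\})>0$. It is independent, because $y_v\to\infty$ on $D$ while $y_uy_v\le1/4$ on every edge. Let $B$ be the set of neighbours of $D$, and let $C$ consist of the remaining vertices.

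Suppose $v\in B$ has a neighbour $u\notin D$, and choose a neighbour $w\in D$ of $v$. By \eqref{eq:compare}, $p_{vu}\le(\eta y_u)/(\eta y_w)\to0$. Since $\eta y_v\to0$ outside $D$, it follows from \eqref{eq:cav} that
\begin{equation}\label{eq:sat}
p(v,D)\to1\quad(v\in B),\qquad p(v,C)\to1\quad(v\in C).
\end{equation}
Mass transport gives $\mathbb E[\mathbf 1_{o\in D}(1-\eta y_o)]=\mathbb E[\mathbf 1_{o\in B}\,p(o,D)]$. By bounded convergence,
\begin{equation}\label{eq:index}
\mathbb P(o\in D)-\mu_0=\mathbb P(o\in B).
\end{equation}
Finally, $\mu_o$ has no atom at zero when $o\in C$, so
\begin{equation}\label{eq:meany}
\mathbb E[\mathbf 1_{o\in C}\,y_o]\le\int_{\lambda\ne0}\frac{\eta}{\lambda^2+\eta^2}\,d\mu(\lambda).
\end{equation}

We now pass to $G_n$. Approximate the event $\{o\in D\}$, with error probability at most $2^{-j}$, by an event depending on a ball of finite radius. The resulting local rules converge almost surely to $\mathbf 1_D$ at the root, and hence at every vertex by mass transport. Applying the $j$th rule to $G_n$, with $j=j(n)\to\infty$ slowly, gives sets $D_n$ such that $(G_n,D_n)$ converges locally to $(T,D)$.

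Discard from $D_n$ all vertices having a neighbour in $D_n$. This local operation leaves $(T,D)$ unchanged, so it preserves the convergence. Define $B_n$ and $C_n$ from $D_n$ as on $T$. Then (i) holds, and (ii) follows from \eqref{eq:index}.

For fixed $\eta$, the marks $y$ and $p$ converge jointly with these partitions. Indeed, the universal covers of $G_n$ also converge locally to $T$, and essential self-adjointness turns local convergence into strong resolvent convergence. The sums in (iii) and (iv) have bounded summands, so after division by $N$ they converge to the corresponding expectations on $T$. Let $\eta_n$ tend to zero sufficiently slowly along a sequence attaining the lower limit in \eqref{eq:rho}. Then \eqref{eq:sat} gives (iii) and \eqref{eq:meany} gives (iv).
\end{proof}

As in the Nemhauser--Trotter reduction for vertex covers \cite{NT}, the whole defect is carried by $C$.

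\begin{lemma}\label{lem:match}
For the partition of Lemma~\ref{lem:dec},
\begin{equation}\label{eq:defectC}
\delta N=|C|-2\ind(C)+o(N).
\end{equation}
Moreover, $G_n$ has an independent set $J$, with complement $K$, and a matching between $J$ and $K$ that misses at most $\delta N+o(N)$ vertices of $K$.
\end{lemma}

\begin{proof}
In a bipartite graph, the matching number is at least the total weight of any fractional matching. By (iii), there is thus a matching of size $|B|-o(N)$ between $B$ and $D$, and so $\ind(D\cup B)\le|D|+o(N)$. Together with (i), this gives $\ind(G_n)=|D|+\ind(C)+o(N)$. By (ii), $(1+\mu_0)N=2|D|+|C|+o(N)$, and \eqref{eq:defectC} follows.

Let $I$ be a maximum independent set in $C$, and put $J=D\cup I$. By (iii), the edges between $J$ and $K$ have total weight at least $|B|+|I|-o(N)$, so they contain a matching of at least that size. Since $|K|=|B|+|C|-|I|$, this matching misses at most $|C|-2|I|+o(N)$ vertices of $K$.
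\end{proof}

\section{Spectral theory of tree-like core-periphery graphs}\label{sec:main}

\subsection{A converse to the inertia bound}

Define
\[
i_\Delta=\lim_{g\to\infty}\ \inf_F\frac{\ind(F)}{|V(F)|},
\]
where $F$ ranges over finite graphs of maximum degree at most $\Delta$ and girth at least $g$. This quantity is non-increasing in $\Delta$. The first-moment bound for random regular graphs \cite{Bol} gives $i_\Delta\le x$ whenever $0<x<1/2$ and
\[
-x\ln x+(\Delta-1)(1-x)\ln(1-x)-\tfrac\Delta2(1-2x)\ln(1-2x)<0.
\]
At $x=1/4$ and $\Delta=14$ the left side is less than $-0.03$. Thus $i_\Delta\le1/4$ for all $\Delta\ge14$. The same bound shows that $i_\Delta\to0$ as $\Delta\to\infty$.

\begin{theorem}\label{thm:inertia}
\emph{(a)} Every tree-like sequence satisfies
\begin{equation}\label{eq:cubic}
\delta^3\le\pi^2(d+2)\rho_0^2 .
\end{equation}
The constant $\pi^2$ cannot be lowered.

\emph{(b)} If $\Delta\ge14$, every tree-like sequence with degrees at most $\Delta$ satisfies
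\begin{equation}\label{eq:linear}
\delta\le(1-2i_\Delta)\,\frac{\pi\Delta}{\sqrt{\Delta-1}}\,\rho_0 .
\end{equation}
For each such $\Delta$ and each value $0\le\rho_0\le\sqrt{\Delta-1}/(\pi\Delta)$, some such sequence attains equality.
\end{theorem}

\begin{proof}
We work in the subgraph induced by $C$, keeping the weights of Lemma~\ref{lem:dec}. All neighbours and degrees $d_v$ refer to this subgraph. Put
\[
s_v=\sum_{u\sim v}p_{uv},\qquad w_v=\sum_{u\sim v}p_{uv}y_u,\qquad Y=\sum_{v\in C}y_v .
\]
Then $\sum_v(1-s_v)=o(N)$ and $Y\le\pi\rho_0N+o(N)$. Also, by \eqref{eq:cav},
\begin{equation}\label{eq:yw}
\sum_vw_v=\sum_us_uy_u\le Y,\qquad y_vw_v=\sum_{u\sim v}p_{uv}^2(1-p_{uv}).
\end{equation}
The identity
\[
x^2(1-x)=a(2-3a)x-a^2(1-2a)+(x-a)^2(1-2a-x)
\]
shows that, if every edge at $v$ has weight at most $1-2a$, then
\begin{equation}\label{eq:tangent}
y_vw_v\ge a(2-3a)s_v-d_va^2(1-2a).
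\end{equation}

\emph{Rounding.} Fix $h\ge1/2$ and call an edge \emph{heavy} if its weight exceeds $h$. The heavy edges form a matching. Let $U$ be the set of vertices of $C$ that they do not cover. From each heavy edge select an endpoint with the larger value of $y$, breaking ties arbitrarily, and let $I$ be the set of selected vertices.

We claim that $I$ is independent. Let $uu'$ be heavy with $u\in I$, and let $v\ne u'$ be a neighbour of $u$. Then $p_{uv}<1-p_{uu'}<1/2$, so
\[
y_uy_v=p_{uv}(1-p_{uv})<p_{uu'}(1-p_{uu'})=y_uy_{u'}.
\]
Hence $y_v<y_{u'}\le y_u$. If $v$ were also in $I$, the same argument would give $y_u<y_v$. This proves the claim. By construction, $2|I|=|C|-|U|$.

\emph{Proof of \eqref{eq:cubic}.} Take $h=1/2$. For $v\in U$ with $d_v\ge2$, apply \eqref{eq:tangent} with $a=1/(d_v+2)\le1/4$. Since $d_va=1-2a$,
\[
(d_v+2)y_vw_v\ge1+a-4a^2-(2-3a)(1-s_v)\ge2s_v-1.
\]
The bound $(d_v+2)y_vw_v\ge2s_v-1$ also holds for $v\in U$ with $d_v\le1$, because then $s_v\le1/2$. As $2s_v-1\le1$, H\"older's inequality and \eqref{eq:yw} give
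\[
|U|-o(N)\le\sum_{v\in U}\bigl((d_v+2)y_vw_v\bigr)^{1/3}
\le\Bigl(Y^2\sum_{v\in C}(d_v+2)\Bigr)^{1/3}.
\]
The last sum is at most $(d+2)N+o(N)$. By \eqref{eq:defectC} and the independence of $I$, we have $\delta N\le|U|+o(N)$. This proves \eqref{eq:cubic}.

\emph{Proof of \eqref{eq:linear}.} Take $a=1/\Delta$ and $h=1-2a\ge6/7$, and put $\kappa=\sqrt{a(1-a)}=\sqrt{\Delta-1}/\Delta$. For $v\in U$, \eqref{eq:tangent} and $d_va\le1$ give
\[
y_vw_v\ge a(1-a)-a(2-3a)(1-s_v)\ge\kappa^2(2s_v-1),
\]
and hence $\sqrt{y_vw_v}\ge\kappa(2s_v-1)$.

Let $U_1$ consist of the vertices of $U$ with a neighbour in $I$, and let $U_0=U\setminus U_1$. If $uu'$ is a heavy edge of weight $p$ with $u\in I$, then \eqref{eq:compare} gives
\[
y_u+w_u+y_{u'}+w_{u'}\ge2(1+p)y_{u'}\ge2p(1+p)\sum_{v\sim u,\,v\ne u'}y_v .
\]
Here $2p(1+p)\ge3$. Summing over the heavy edges and using the arithmetic-geometric mean inequality, we obtain
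\begin{align*}
2Y\ge\sum_{v\in C}(y_v+w_v)
&\ge\sum_{v\in U_0}(y_v+w_v)+\sum_{v\in U_1}(4y_v+w_v)\\
&\ge2\kappa\bigl(|U_0|+2|U_1|\bigr)-o(N).
\end{align*}

For each fixed $g$, only $o(N)$ vertices lie on cycles shorter than $g$. Deleting them and then letting $g\to\infty$ shows that $\ind(U_0)\ge i_\Delta|U_0|-o(N)$. No edge joins $I$ to $U_0$, so $\ind(C)\ge|I|+\ind(U_0)$. Using \eqref{eq:defectC} and then $i_\Delta\le1/4$,
\begin{align*}
\delta N&\le(1-2i_\Delta)|U_0|+|U_1|+o(N)\\
&\le(1-2i_\Delta)\bigl(|U_0|+2|U_1|\bigr)+o(N)
\le(1-2i_\Delta)\,Y/\kappa+o(N).
\end{align*}
This proves \eqref{eq:linear}.

\emph{Sharpness.} Let $F$ have maximum degree at most $\Delta$ and girth at least $g$, and put $t=\sum_v(\Delta-\deg_Fv)$. Take a $t$-regular graph of girth at least $g$ and replace each of its vertices by a copy of $F$. In each copy, attach $\Delta-\deg_Fv$ of the $t$ incident edges at $v$. The result is $\Delta$-regular, and its independence ratio is at most that of $F$. Its girth is at least $g$, since a cycle either stays in one copy or projects to a closed trail of the $t$-regular graph.

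There is therefore a tree-like sequence of $\Delta$-regular graphs with $\alpha=i_\Delta$. Its limit is the Kesten--McKay law, with $\mu_0=0$ and $\rho_0=\kappa/\pi$, so equality holds in \eqref{eq:linear}. Adding isolated edges multiplies $\delta$ and $\rho_0$ by the same factor, which can be any number in $[0,1]$. For the regular sequences, the two sides of \eqref{eq:cubic} are $(1-2i_\Delta)^3$ and $(\Delta+2)(\Delta-1)/\Delta^2$. Both tend to $1$ as $\Delta\to\infty$.
\end{proof}

For Erd\H{o}s--R\'enyi graphs of mean degree $d$, Coste and Salez \cite{CS} proved that there are extended states at zero when $d>e$. Since $\alpha\to0$ as $d\to\infty$, inequality \eqref{eq:cubic} gives the quantitative bound $\rho_0\ge(1-o(1))/(\pi\sqrt d)$. This is asymptotically the height of the semicircle of variance $d$.

At the other extreme, Theorem~\ref{thm:inertia} and \eqref{eq:barucca} give a structural converse to \cite{Bar}.

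\begin{corollary}\label{cor:converse}
A tree-like sequence with $\rho_0=0$ has $\alpha=(1+\mu_0)/2$. In particular, if its limiting law is $\mu_{k,k'}$, then the smallest set of vertices meeting every edge has size $N/(k'+1)+o(N)$.
\end{corollary}

Among tree-like graphs, the law $\mu_{k,k'}$ thus forces a periphery without internal links of exactly the relative size found in the equitable model. No regularity or block structure has been assumed.

\subsection{The smallest periphery}

We use the following case of the restricted invertibility theorem, in the form of Spielman and Srivastava \cite[Theorem 2]{SS}. If $\Pi$ is an orthogonal projection of rank $r\ge1$ on $\mathbb R^m$ and $0<\varepsilon<1$, then there is a set $S$ of at least $\lfloor(1-\varepsilon)^2r\rfloor$ coordinates such that
\begin{equation}\label{eq:RI}
\|\Pi x\|^2\ge\varepsilon^2\,\frac rm\,\|x\|^2\qquad\text{for all $x$ supported on $S$.}
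\end{equation}

\begin{theorem}\label{thm:threshold}
Let $(H_n)$ be a tree-like sequence with bounded degrees, $N_c$ vertices and defect $\delta_H$.

\emph{(a)} Let $(G_n)$ be a tree-like sequence of core-periphery extensions of $(H_n)$, with limiting mean degree $d$ and $N_p/N_c\to\beta<\delta_H$. Then its density at zero satisfies
\[
\rho_0\ge\frac1{\pi\sqrt{d+2}}\left(\frac{\delta_H-\beta}{1+\beta}\right)^{3/2}>0 .
\]

\emph{(b)} For every $\beta>\delta_H$ there is $\gamma>0$ such that the following holds for all large $n$. One can attach a single pendant vertex to each of at most $\beta N_c$ vertices of $H_n$ so that the resulting graph has no eigenvalue with $0<|\lambda|<\gamma$.
\end{theorem}

\begin{proof}
(a) Let $D,B,C$ and $p$ be given by Lemma~\ref{lem:dec} for $H_n$. Let $J$, $K$ and the matching be given by Lemma~\ref{lem:match} for $G_n$, which has $N=N_c+N_p$ vertices and defect $\delta_G$.

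In $G_n$, every neighbour of $C\cup D$ lies in $C$, in $B$ or in the periphery. Counting the matching partners of $K\cap(C\cup D)$ gives
\[
|K\cap C|+|K\cap D|\le|J\cap C|+|J\cap B|+N_p+\delta_GN+o(N).
\]
By Lemma~\ref{lem:dec}(iii), the edges from $J\cap B$ to $D$ have total weight $|J\cap B|-o(N)$. They all end in $K\cap D$, because $J$ is independent. Each vertex carries weight less than one, so $|J\cap B|\le|K\cap D|+o(N)$. Consequently
\[
|C|-2\ind(C)\le|K\cap C|-|J\cap C|\le N_p+\delta_GN+o(N).
\]
By \eqref{eq:defectC}, this says that $\delta_H\le\beta+(1+\beta)\delta_G$. Now apply \eqref{eq:cubic} to $(G_n)$.

(b) Write $N=N_c$, let $\Delta$ bound the degrees, and fix $0<\varepsilon<1$ with $\delta_H+3\varepsilon<\beta$. Apply Lemma~\ref{lem:match} to $H_n$. It gives $J$, $K$ and a matching of size
\[
\nu\ge|K|-\delta_HN-o(N).
\]
Let $F_n$ be the spanning subgraph formed by the edges between $K$ and $J$, and let $L$ be its $K\times J$ biadjacency matrix.

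We claim that there is $t>0$ such that, for all large $n$, at least $\nu-\varepsilon N$ singular values of $L$ exceed $t$. Otherwise there is a subsequence whose $j$th member has fewer than $\nu-\varepsilon N$ singular values above $1/j$. Pass to a further subsequence along which $(F_n)$ is tree-like, with limiting law $\mu^F$ and atom $\mu_0^F$.

By Lemma~\ref{lem:dec}(i) and (ii), every matching of $F_n$ misses at least $\mu_0^FN-o(N)$ vertices. Hence $2\nu\le(1-\mu_0^F)N+o(N)$. Choose $t>0$ with $\mu^F(\{0<|\lambda|\le t\})<\varepsilon$. The non-zero eigenvalues of $F_n$ are the non-zero singular values of $L$ and their negatives. The number of singular values above $t$ is therefore at least
\[
(1-\mu_0^F-\varepsilon)N/2-o(N)\ge\nu-\varepsilon N/2-o(N).
\]
This contradiction proves the claim.

Let $\Pi$ be the spectral projection of $LL^{\mathsf T}$ for the interval $(t^2,\infty)$. Its rank is $r\ge\nu-\varepsilon N$. If $r<\varepsilon N$, put $S=\emptyset$. Otherwise choose $S\subseteq K$ as in \eqref{eq:RI}. In both cases $|S|\ge r-2\varepsilon N-1$. With $\sigma=t\varepsilon^{3/2}$, every $x$ supported on $S$ satisfies
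\[
\|L^{\mathsf T}x\|\ge t\|\Pi x\|\ge\sigma\|x\|.
\]

Attach a pendant vertex to each vertex of $K\setminus S$. This adds at most $(\delta_H+3\varepsilon)N+o(N)$ vertices, which is at most $\beta N$ for large $n$. The new vertices together with $J$ form an independent set, so the new adjacency matrix is
\[
\begin{pmatrix}W&M\\M^{\mathsf T}&0\end{pmatrix},\qquad
\|W\|\le\Delta,\qquad
\|M^{\mathsf T}x\|^2=\|L^{\mathsf T}x\|^2+\|x_{K\setminus S}\|^2 .
\]
For any $x\in\mathbb R^K$ we have $\|x_{K\setminus S}\|\le\|M^{\mathsf T}x\|$ and
\[
\sigma\|x_S\|\le\|L^{\mathsf T}x\|+\Delta\|x_{K\setminus S}\|\le(1+\Delta)\|M^{\mathsf T}x\|.
\]
Thus $\|M^{\mathsf T}x\|\ge c\|x\|$, where $c=\sigma/(\sigma+1+\Delta)<1$.

An eigenvector with eigenvalue $\lambda\ne0$ has the form $(x,M^{\mathsf T}x/\lambda)$, with $x\ne0$ and $\lambda^2x=\lambda Wx+MM^{\mathsf T}x$. Taking the inner product with $x$ gives $\lambda^2+\Delta|\lambda|\ge c^2$. Hence $|\lambda|\ge\gamma:=c^2/(1+\Delta)$, which does not depend on $n$.
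\end{proof}

For a random $k$-regular core with $k\ge3$ we have $\mu_0=0$, so the threshold is almost surely $1-2\alpha_k$, where $\alpha_k$ is the limiting independence ratio. By \cite{FL},
\[
1-2\alpha_k=1-(4+o(1))\frac{\ln k}{k}\qquad(k\to\infty).
\]
For $k=3$, the bounds $0.4352\le\alpha_3\le0.4554$ \cite{KKV,McK} place the threshold between $0.089$ and $0.13$.

For a tree-like bipartite $k$-regular core, $\alpha=1/2$ and the threshold is $0$. The two kinds of core have the same local limit and the same spectral density, so neither of these determines the threshold.

\subsection{Graphs with short cycles}

Theorem~\ref{thm:inertia} and Corollary~\ref{cor:converse} need the tree-like hypothesis. The following example enlarges the familiar cospectral pair $K_{1,4}$ and $C_4\cup K_1$.

\begin{theorem}\label{thm:cospectral}
Let $s\ge k\ge2$ be integers and let $k'=s^4$. Let $G$ be obtained from a bipartite $k$-regular core on $N_c$ vertices by attaching $k'$ pendant vertices to each core vertex. There is a graph $G'$, of maximum degree $k+k'$ and cospectral with $G$, in which every vertex cover has at least $N_c(\sqrt{k'}+1)/2$ vertices.
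\end{theorem}

\begin{proof}
Let the core have sides $X$ and $Z$ and biadjacency matrix $E$. To build $G'$, start from the vertex set $X$. For each $z\in Z$ add a complete bipartite graph with sides $R_z$ and $Q_z$, both of size $s^2$. In $Q_z$ choose sets $Q_{zx}$ of size $s$, one for each of the $k$ core neighbours $x$ of $z$, which share one point and are otherwise disjoint. This is possible because $1+k(s-1)\le s^2$. Join $x$ to all vertices of each $Q_{zx}$, and give $x$ a further $k'+k-ks$ pendant neighbours.

The graph $G'$ is bipartite with maximum degree $k+k'$, and $X\cup\bigcup_zR_z$ is one of its sides. Consider the matrix counting common neighbours on this side. Its $X\times X$ block is $k'I+EE^{\mathsf T}$. Its entries are $sE_{xz}$ between $x$ and $R_z$, are $s^2$ within $R_z$, and vanish between different sets $R_z$. It annihilates the vectors of sum zero supported on one $R_z$. In the basis formed by $X$ and the normalized indicators of the $R_z$, its remaining block is
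\[
\begin{pmatrix}k'I+EE^{\mathsf T}&\sqrt{k'}\,E\\ \sqrt{k'}\,E^{\mathsf T}&k'I\end{pmatrix}.
\]
The same computation for $G$, on the side consisting of $X$ and the pendant neighbours of $Z$, gives the same block. The two graphs therefore have the same non-zero eigenvalues.

The order of $G'$ is $(1+2s^2+k'+k-ks)N_c/2\le(k'+1)N_c$, so adding isolated vertices makes it cospectral with $G$. Finally, $G'$ has a matching with $s^2$ edges for each $z\in Z$ and one pendant edge for each $x\in X$. Every vertex cover thus has at least $(s^2+1)N_c/2$ vertices.
\end{proof}

If the girth of the core tends to infinity, the graphs $G'$ have limiting law $\mu_{k,k'}$, and so $\rho_0=0$. Their smallest vertex covers are nevertheless larger than Corollary~\ref{cor:converse} would allow, by a factor of at least $(\sqrt{k'}+1)/2$.

\section{Conclusions}\label{sec:con}

Among tree-like graphs, the gap and the atom in Barucca's law force an independent periphery and fix its relative size. More generally, the spectral density at zero limits the slack in the inertia bound. For a core of bounded degree, the defect $1+\mu_0-2\alpha$ is the infimum of the relative sizes of the peripheries that open a gap at zero in a tree-like extension.

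We have not determined whether this infimum is attained, or how the largest possible gap behaves just above it. It is also open whether \eqref{eq:linear} holds for $3\le\Delta\le13$, and whether a periphery that creates many short cycles can open a gap below the threshold.

\end{document}
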